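# Sharp Limits on Transients in Linear, Trial-Invariant Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Learning Control (ILC) can converge and yet pass through a destructive transient. This paper determines how far such transients can be reduced by real, linear, trial-invariant learning laws, causal or noncausal and of any memory. The trial has $N$ samples. The plant is causal and may vary in time within the trial. Its direct gain lies in $[1,\kappa]$ with $\kappa>1$, and its remaining dynamics have norm at most $a=e^\beta>1$. The least worst-case error, summed over all trials, is shown to be $\exp[(1+o(1))\sqrt{\beta N\log N}]$. If the worst-case overshoot is held below $e^h$, where $\log N\ll h\ll N$, the least nominal learning time is $\exp[(1+o(1))\beta N(\log h)/h]$. Explicit diagonal laws attain both limits. For a law that remembers only $p$ trials, the summed error is at least exponential in $N/p$, even on real time-invariant two-tap plants. Thus long memory improves exponentially on every law of fixed order.

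## INTRODUCTION

An ILC scheme runs a plant $P$ repeatedly and corrects the input $u_n$ from the recorded errors $e_n=d-Pu_n$. The usual update $u_{n+1}=u_n+Le_n$, with $u_0=0$, gives $e_n=(I-PL)^nd$. The eigenvalues of $I-PL$ may all lie inside the unit circle while its powers become enormous. Koscielniak [1] traces these bad learning transients to the eigen-system of the iteration matrix, and observes that the many schemes for avoiding them do not amount to a theory. This raises the question of what the best possible scheme can achieve.

The transients have a long history [2, 3]. Low-pass filtering suppresses them but leaves a residual error [4]. A gain that varies along the trial can give monotonic convergence [5]. Pseudospectra bound the transient of a given design [6], and show that slower learning can reduce it [7]. Frequency-domain trade-offs are known for time-invariant learning filters [8]. Laws that remember several trials can be designed by $H_\infty$ methods [9], but by several criteria they do no better than first-order laws [10, 11]. Limits of a related kind occur for vehicle strings with restricted communication [12]. To my knowledge, the dependence on trial length of the best performance over all linear laws has not been determined.

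*This work finds the sharp asymptotic trade-off between overshoot and learning time*, for linear trial-invariant laws and norm-bounded causal uncertainty. *It also finds the order of the memory that an optimal law needs.*

### Plants and learning laws

Norms are Euclidean or the induced operator norm. The unit vectors are $\delta_j$, the one-sample delay matrix is $\downarrow$, and $x_+=\max(x,0)$.

Fix $\kappa>1$ and $a>1$, and put $\beta=\log a$. The class $\mathcal P_N$ consists of the real $N\times N$ matrices
$$P=D+V,\qquad D\text{ diagonal},\quad 1\le D_{jj}\le\kappa,\qquad V\text{ strictly lower triangular},\quad \|V\|\le a .$$
The plant is the same in every trial, but need not be Toeplitz. The gain $L=I/\kappa$ converges on the whole class. If $a$ were less than 1, a small scalar gain would converge monotonically, because $P+P^{\rm T}\ge2(1-a)I$.

A *law* is a rule
$$u_n=\sum_{k=1}^{n}C_ke_{n-k} \tag{1}$$
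with arbitrary real $N\times N$ matrices $C_k$. This covers noncausal learning, gains that vary along the trial, and low-pass filtering of the input. A law has *memory* $p$ if it can be written as $u_n=\sum_{k=1}^p(Q_ku_{n-k}+L_ke_{n-k})$ with zero initial data.

Write $e_n=E_n(P)d$. The *overshoot*, *learning time* and *summed error* of a law are
$$H=\sup_{P}\sup_n\|E_n(P)\|,\qquad T=\sum_n\|E_n(I)\|,\qquad R=\sup_P\sum_n\|E_n(P)\| .$$
The time $T$ is the area under the learning curve of the nominal plant $P=I$. Clearly $1\le H,T\le R$.

### Results

**Theorem 1.** *For the class $\mathcal P_N$ and laws (1), the following hold.*

*(a) As $N\to\infty$,*
$$\inf\log R=(1+o(1))\sqrt{\beta N\log N}.$$

*(b) If $N\to\infty$, $h/\log N\to\infty$ and $h/N\to0$, then*
$$\inf\{\log T:\ H\le e^h\}=(1+o(1))\,\beta N\,\frac{\log h}{h}.$$

*(c) For each $\varepsilon>0$ there is $h_0=h_0(\varepsilon,a,\kappa)$ such that, for all $N$ and all $h\ge h_0$, every law with $H\le e^h$ satisfies*
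$$\log T\ge(1-\varepsilon)\beta N\frac{\log h}{h}-3\log h .$$

*The asymptotic values in (a) and (b) are attained by diagonal laws that converge on every plant in $\mathcal P_N$. In (a), memory $O(\sqrt{N/\log N})$ suffices.*

By (c), bounded overshoot forces a learning time exponential in $N$. Taking $h$ to be a small multiple of $N$ shows that polynomial learning time forces exponential overshoot. Both conclusions require convergence on the nominal plant only.

**Theorem 2.** *Take $R$ over the real time-invariant plants $I+b{\downarrow}$, $-a\le b\le a$, and put $\gamma=(a+1/a)/2>1$. Every law of memory $p$ has*
$$R\ge\tfrac1{24}\left(\gamma^{N-1}/N\right)^{1/(2p)} .$$

Hence the memory in Theorem 1(a) is necessary, up to a constant factor.

**Theorem 3.** *Take $R$ over either of the following classes.*

*(i) The plants $I+W({\downarrow})\Delta$, with $\Delta$ real lower triangular and $\|\Delta\|\le1$. Here $W$ is a fixed real rational function without poles in the closed unit disc, and $|W(0)|<1<\max_{|w|=1}|W(w)|$.*

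*(ii) The complex time-invariant plants $I+b{\downarrow}$, $|b|\le a$. Here the $C_k$ may be complex.*

*Then $c_1\sqrt N\le\inf\log R\le c_2\sqrt{N\log N}$ for large $N$, with positive constants depending only on $W$ or $a$.*

Class (i) shows that uncertainty above 100% in one frequency band is enough to produce the obstruction. Class (ii) concerns complex baseband signals, such as those of RF control.

The mechanism is as follows. Learning a stretch of samples can send an exponentially amplified signal into the later samples, so those must already be learned very accurately. Analyticity prevents that accuracy from being acquired abruptly. Learning therefore proceeds from the end of the trial toward its start, on ever slower time scales.

## Z-OPERATORS IN THE TRIAL INDEX

As in [9], we transform in the trial number, with $\lambda=1/z$. Put
$$C=\sum_kC_k\lambda^k,\qquad S_P=(I+PC)^{-1},\qquad U_P=CS_P,\qquad Z=S_I .$$
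Then
$$S_P=(1-\lambda)\sum_nE_n(P)\lambda^n,\qquad PU_P=I-S_P,\qquad ZU_P=(I-Z)S_P. \tag{2}$$

In proving lower bounds we may assume $H<\infty$. Then $S_P$ and $U_P$ are holomorphic for $|\lambda|<1$, and equal $I$ and $0$ at $\lambda=0$.

Let $P$ and $P+\Delta$ belong to the class. The factorization $I+(P+\Delta)C=(I+\Delta U_P)(I+PC)$ gives
$$S_{P+\Delta}=S_P(I+\Delta U_P)^{-1},\quad U_{P+\Delta}=U_P(I+\Delta U_P)^{-1},\quad (I+\Delta U_P)^{-1}=I-\Delta U_{P+\Delta}. \tag{3}$$
These are identities of power series, and so hold throughout the disc. The determinant of $I+\Delta U_P$ equals 1 at $\lambda=0$. Therefore, for real plants and laws,
$$\det(I+\Delta U_P)\ \text{ is nonzero for }|\lambda|<1\text{ and positive for }0\le\lambda<1. \tag{4}$$

We also use the variable $s=(1-\lambda)/(1+\lambda)$, which ranges over the right half-plane. Small $s$ corresponds to slow time scales, and $s=1$ to $\lambda=0$. We have
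$$|1-\lambda|\le2|s|,\qquad \frac{|1-\lambda|}{1-|\lambda|}\le\frac{|s|\,|1+s|}{\operatorname{Re}s}.$$
For $0<s_0\le1$, let $B(s_0)$ be the disc $|s-s_0|\le s_0/2$. By (2),
$$\|S_P\|\le\min(8H,\,3Rs_0)\ \text{ on }B(s_0),\qquad \|Z(s_0)\|\le2Ts_0. \tag{5}$$

**Lemma 1.** *Let $f\le0$ be subharmonic in the interior of $B(s_0)$, and let $\Lambda>0$. Suppose that every circle about $s_0$ of radius less than $s_0/2$ contains a point where $f\le-\Lambda$. Then $f\le-\Lambda/5$ for $|s-s_0|\le s_0/4$. If $f$ is subharmonic and nonpositive on the whole half-plane, then also $f(Ks_0)\le-\Lambda/(6K)$ for every $K\ge1$.*

*Proof.* The Beurling–Nevanlinna theorem [13, §4.5] concerns a nonpositive subharmonic function on the unit disc whose infimum on each circle about $0$ is at most $-1$. It bounds the value at $\zeta$ above by
$$-\frac2\pi\arcsin\frac{1-|\zeta|}{1+|\zeta|}.$$
Since $\frac2\pi\arcsin\frac13>\frac15$, the first claim follows.

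The Green function $g=\log|(s+s_0)/(s-s_0)|$ is at most $\log9$ on $|s-s_0|=s_0/4$. By the maximum principle, $f\le-\Lambda g/(5\log9)$ outside that circle. Now use $g(Ks_0)\ge2/K$ and $5\log 9<12$. Inside the circle, the first claim suffices. ∎

## MATRIX EIGEN-SYSTEMS

For an interval $J$ of sample indices, $A_J$ denotes the principal submatrix of $A$. The spectral radius is written $\operatorname{spr}$.

A *$j$-chain* is a plant
$$I+\sum_{1\le i<j}b_i\,\delta_{i+1}\delta_i^{\rm T},\qquad b_i\in\{0,a,-a\}.$$
It belongs to $\mathcal P_N$, and its rows after the $j$-th are those of $I$. So (2) gives
$$(U_P)_J=I-(S_P)_J\qquad\text{for }J\subset\{j+1,\dots,N\}. \tag{6}$$

### Learned samples amplify

The next proof averages determinants over sign patterns. Sign patterns play a related role in the theory of the sign-real spectral radius [14].

**Lemma 2.** *Let $P$ be a $j$-chain, let $J=\{j+1,\dots,j+\ell\}$ with $j+\ell\le N$, and let $0<s\le1$. There is a $(j+\ell)$-chain $P'$ with*
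$$|(U_{P'}(s))_{j+\ell,\,j+1}|\ge a^{\ell-1}\,|\det(U_P(s))_J| .$$

*Proof.* Put $A=(U_P(s))_J$. For signs $\sigma_1,\dots,\sigma_{\ell-1}$, let $\Delta_\sigma$ be the $\ell\times\ell$ matrix with subdiagonal entries $a\sigma_i$ and zeros elsewhere. Adding it to the block $J$ of $P$ gives a $(j+\ell)$-chain $P_\sigma$.

By (3), $(U_{P_\sigma})_J=A(I+\Delta_\sigma A)^{-1}$. Call its $(\ell,1)$ entry $\tau_\sigma$. By (4), $q_\sigma=\det(I+\Delta_\sigma A)$ is positive. The rank-one determinant formula gives
$$\det\big(I+(\Delta_\sigma+t\,\delta_1\delta_\ell^{\rm T})A\big)=q_\sigma(1+t\tau_\sigma).$$

Each of $t,\sigma_1,\dots,\sigma_{\ell-1}$ occurs in just one row, so the left side is affine in each variable. Its constant term is $1$, and the coefficient of $t\sigma_1\cdots\sigma_{\ell-1}$ is $\pm a^{\ell-1}\det A$. Averaging over all signs gives
$$\operatorname{mean}(q_\sigma)=1,\qquad \operatorname{mean}(\sigma_1\cdots\sigma_{\ell-1}\,q_\sigma\tau_\sigma)=\pm a^{\ell-1}\det A .$$
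As $q_\sigma>0$, some $|\tau_\sigma|$ is at least $a^{\ell-1}|\det A|$. ∎

### Amplification demands accuracy

**Lemma 3.** *Suppose $\|S_P\|\le M$ on $B(s_0)$ for every plant in the class. Let $P'$ be a $j'$-chain, and let $G=\delta_{j'}^{\rm T}U_{P'}$. Then, for every $i>j'$,*
$$\|S_{P'}\delta_i\|\,\|G\|\le16M\quad\text{on }B(s_0).$$

*Proof.* For $-a\le b\le a$, the plant $P'+b\,\delta_i\delta_{j'}^{\rm T}$ is in the class, because its off-diagonal part has at most one nonzero entry in each row and column.

Put $w=G\delta_i$. By (4), $1+bw$ never vanishes. Thus $1-aw$ avoids $(-\infty,0]$, and its principal square root maps the right half-plane into itself. Also $1\pm aw(s_0)>0$, so $0<1-aw(s_0)<2$.

On $B(s_0)$ we have $|s-s_0|/|s+s_0|\le1/3$. By the Schwarz–Pick lemma, the modulus of the square root there is at most twice its value at $s_0$. Hence $|1-aw|\le8$.

Let $P''$ be the plant with $b=-a$. By (3),
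$$S_{P''}-S_{P'}=\frac{a\,S_{P'}\delta_i\,G}{1-aw},$$
and the left side has norm at most $2M$. ∎

### Accuracy spreads to faster time scales

Fix an integer $\ell_*\ge1$. Call a pair $(j,s)$, with $0\le j<N$ and $s>0$, *learned* if some $j$-chain $P$ satisfies
$$\operatorname{spr}\,(S_P(s))_J\le\frac1{2\ell_*}$$
for every interval $J\subset\{j+1,\dots,N\}$ of length at most $\ell_*$. By (5), and because $S_P=I$ at $s=1$,
$$(0,s)\text{ is learned for }s\le\frac1{4\ell_*T},\qquad (j,1)\text{ is never learned}. \tag{7}$$

Put $z_*=\kappa/(\kappa-1)$. The next proof uses the slit-plane mapping of Tannenbaum's gain-margin theory [15].

**Lemma 4.** *Let $(j,s_0)$ be learned, with $s_0\le1$, and let $M$ be as in Lemma 3. Suppose $1\le\ell\le\ell_*$, $j+\ell<N$, $K\ge1$ and*
$$\beta(\ell-1)\ge\log\big(32M\sqrt{\ell_*}\big)+6K\log(32z_*\ell_*). \tag{8}$$
*Then $(j+\ell,Ks_0)$ is learned.*

*Proof.* By (6), the determinant in Lemma 2 has modulus at least $(1-1/(2\ell_*))^{\ell_*}\ge1/2$ at $s_0$. So there is a $(j+\ell)$-chain $P'$ for which an entry $\tau$ in row $j+\ell$ of $U_{P'}$ has $|\tau(s_0)|\ge a^{\ell-1}/2$. This plant is now kept fixed as $s$ varies.

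Let $J\subset\{j+\ell+1,\dots,N\}$ be an interval of length at most $\ell_*$, and put $A(s)=(S_{P'}(s))_J$. By the maximum modulus principle, each circle about $s_0$ in $B(s_0)$ contains a point where $|\tau|\ge a^{\ell-1}/2$. At that point Lemma 3 gives
$$\|A\|\le32M\sqrt{\ell_*}\,a^{1-\ell}=:e^{-\Lambda}. \tag{9}$$
By (8), $\Lambda\ge6K\log(32z_*\ell_*)$.

Adding $t\in[0,\kappa-1]$ to the diagonal entries of $P'$ indexed by $J$ keeps it in $\mathcal P_N$. By (4) and (6), $\det(I+t(I-A))\ne0$ on the half-plane. Hence the eigenvalues of $A(s)$ always avoid the ray $[z_*,\infty)$.

Let $\psi$ be the inverse of $\zeta\mapsto4z_*\zeta/(1+\zeta)^2$. It maps the complement of that ray onto the unit disc. Schwarz's lemma on $|z|<1$, together with $|\psi|<1$, gives $|\psi(z)|\le|z|$ everywhere. The explicit inverse gives $|z|\le16z_*|\psi(z)|$ whenever $|\psi(z)|\le1/2$.

By Vesentini's theorem [13, §6.4], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. So $f=\log\operatorname{spr}\psi(A)$ is subharmonic and negative on the half-plane. It is at most $-\Lambda$ wherever (9) holds. Lemma 1 gives $f(Ks_0)\le-\log(32z_*\ell_*)$, and therefore $\operatorname{spr}A(Ks_0)\le1/(2\ell_*)$. ∎

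## CAUSAL MULTI-TRIAL LEARNING

This section proves the upper bounds. Implied constants depend only on $a$ and $\kappa$, and we assume $N\ge4\kappa$.

Graded diagonal gains appear in [5] and, much earlier, in [16]. Here the later samples learn faster, and each sample has an integrator of high order.

### The law

Divide the samples into consecutive groups, labelled $\bar q,\bar q-1,\dots,0$ from the start of the trial to its end. Group $q$ has $v_q\le v$ samples, where $1\le v\le N$. Put $m=\lceil\beta v\rceil$, and give each sample $j$ in group $q$ the rate $\omega_j=e^{-q}/N$. Define
$$\varphi_\omega=\frac{1-\lambda}{1-(1-\omega)\lambda},\qquad z_j=\varphi_{\omega_j}\,(\varphi_{\omega_j/m})^m,\qquad C=\operatorname{diag}(1/z_j-1). \tag{10}$$
Since $z_j(0)=1$, this is a law of the form (1). It has memory $m+1$.

**Lemma 5.** *For every $P\in\mathcal P_N$, the entries of $S_P$ are rational of degree at most $N(m+1)$. They have no poles in $|\lambda|\le1$ and vanish at $\lambda=1$. If $|\lambda|=1$ and $|1-\lambda|=e^{-x}/N$, then*
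$$\log\|S_P\|\le\beta\sum_{x-\log m\le q\le x}v_q\ -\ (x-\bar q)_+\ +\ O(v+\log N). \tag{11}$$

*Proof.* Let $|\lambda|=1$ and $r=|1-\lambda|$. From $|1-(1-\omega)\lambda|^2=\omega^2+(1-\omega)r^2$ we obtain
$$|\varphi_\omega|\le\min\big((1-\omega)^{-1/2},\,r/\omega\big),\qquad|1-\varphi_\omega|\le(1-\omega)^{-1/2}\,\omega/r .$$
Use $(1-\omega/m)^m\ge1-\omega$, and write $1-z_j$ as a telescoping sum over its factors. This gives
$$|z_j|\le1+\frac2N,\qquad|z_j|\le2\min\Big(1,\frac r{\omega_j}\Big)\min\Big(1,\frac{mr}{\omega_j}\Big)^m,\qquad|1-z_j|\le\frac{4\omega_j}r. \tag{12}$$

For $P=D+V$, define
$$y_j=\frac{z_j}{D_{jj}-(D_{jj}-1)z_j},\qquad k_j=\frac{1-z_j}{D_{jj}-(D_{jj}-1)z_j}.$$
By (12) and the maximum principle, the denominators have modulus at least $1-2\kappa/N\ge1/2$ on the closed disc. Factoring out $I+DC$ gives
$$S_P=\operatorname{diag}(y_j)\,(I+V\Gamma)^{-1},\qquad\Gamma=\operatorname{diag}(k_j).$$
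The matrix $V\Gamma$ is strictly lower triangular. So each entry in row $i$ of $S_P$ is $y_i$ times a polynomial that is affine in each of $k_1,\dots,k_{i-1}$. The claims about degree, poles and $\lambda=1$ follow.

Next put
$$g_j=\prod_{i<j}\max(1,a|k_i|),\qquad\|\eta\|_*^2=\sum_jg_j^{-2}|\eta_j|^2 .$$
Strict causality of $V$ gives, for every $j$,
$$\sum_{i\le j}|(V\Gamma\eta)_i|^2\le a^2\sum_{i<j}|k_i\eta_i|^2 .$$
Multiply by $g_j^{-2}-g_{j+1}^{-2}\ge0$, taking $g_{N+1}^{-2}=0$, and sum over $j$. The result is
$$\|V\Gamma\eta\|_*^2\le\sum_{i<N}g_{i+1}^{-2}a^2|k_i\eta_i|^2\le\|\eta\|_*^2 .$$
The Neumann series has $N$ terms, so $\|(I+V\Gamma)^{-1}d\|_*\le N\|d\|$. Hence
$$\|S_P\|\le N\max_jg_j|y_j|. \tag{13}$$

For a sample $i$ in group $q'$ we have $r/\omega_i=e^{q'-x}$. By (12), $\log\max(1,a|k_i|)$ vanishes when $q'\ge x+\log(8a)$. In every case it is at most
$$\beta+O(1/N)+2\min(1,e^{q'-x}).$$
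So, for a sample $j$ in group $q$,
$$\log g_j\le\beta\sum_{q\le q'\le x}v_{q'}+O(v),$$
$$\log|y_j|\le O(1)-(x-q)_+-m\,(x-q-\log m)_+ .$$
At most $(x-q-\log m)_++1$ of the groups in the sum have $q'<x-\log m$. Each contributes at most $\beta v\le m$, so the last term above cancels them up to $O(v)$. Since $q\le\bar q$, (13) gives (11). ∎

### Return to the trial domain

Let $f=\sum f_n\lambda^n$ be rational, without poles in the closed disc. Hardy's inequality [17] and Spijker's lemma [18] give, respectively,
$$\sum_{n\ge1}|f_n|\le\frac12\int_{|\lambda|=1}|f'|\,|d\lambda|\le\pi(\deg f)\max_{|\lambda|=1}|f| .$$
Apply this to the entries of $S_P$ and of $S_P/(1-\lambda)$. The matrices $E_n(P)$ are the partial sums of the coefficients of the former, and the coefficients of the latter. With $\Sigma(x)=\beta\sum_{x-\log m\le q\le x}v_q$, Lemma 5 yields
$$\log H\le\sup_x\Sigma(x)+O(v+\log N), \tag{14}$$
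$$\log R\le\sup_x\big[\Sigma(x)+\min(x,\bar q)\big]+O(v+\log N). \tag{15}$$
In particular, the law converges on every plant in the class. For $P=I$, (12) gives $|z_j|/r\le2Ne^{\bar q}$, and therefore
$$\log T\le\bar q+O(\log N). \tag{16}$$

**Upper bound in Theorem 1(b).** Fix $0<\varepsilon<1$. Use groups of $v=\lfloor(1-\varepsilon)h/(\beta\log h)\rfloor$ samples, one of them possibly incomplete. For large $N$ we have $m\le h$, and $\Sigma(x)$ has at most $1+\log m$ terms. By (14),
$$\log H\le(1-\varepsilon)h+O(h/\log h+\log N)\le h .$$
By (16), $\log T\le N/v+O(\log N)$. Since $h=o(N)$, the term $O(\log N)$ is negligible beside $N(\log h)/h$. Let $\varepsilon\to0$. ∎

**Upper bound in Theorem 1(a).** Take
$$\rho=(1+\varepsilon)\sqrt{\beta N\log N},\qquad\bar q=\lfloor\rho\rfloor,\qquad v_q=\Big\lfloor\frac{2(\rho-q)}{\beta\log N}\Big\rfloor,\qquad v=v_0 .$$
For large $N$, $\sum v_q\ge(1+\varepsilon)^2N-\rho-1\ge N$. Reduce some $v_q$ until the sum is $N$, keeping $v$ fixed.

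Here $m=O(\sqrt{N/\log N})$, so $\log m\le\frac12\log N$ for large $N$. For $x\ge0$,
$$\Sigma(x)\le(1+\log m)\frac{2(\rho-x+\log m)_+}{\log N}\le(\rho-x)_++o(\rho),$$
uniformly in $x$. For $x<0$, $\Sigma(x)=0$. By (15), $\log R\le\rho+o(\rho)$. Let $\varepsilon\to0$. ∎

**Upper bounds in Theorem 3.** The argument did not use that $V$ is real, so it covers class (ii). Dividing the plants of class (i) by $1-|W(0)|$ places them in $\mathcal P_N$, for suitable $a$ and $\kappa$ depending only on $W$. The scale factor is absorbed in the law. ∎

## NONCAUSAL LEARNING

We now show that full matrices $C_k$ cannot improve on these asymptotics. We may assume $T<\infty$.

**Proof of Theorem 1(c).** Take
$$\ell=\ell_*=\lceil(1+\varepsilon/2)h/\beta\rceil,\qquad K=h/(\log h)^2,\qquad M=8e^h .$$
Condition (8) holds for large $h$, because its right side is $h+O(h/\log h)$.

Let $n=\lceil\log(4\ell T)/\log K\rceil$. By (7), $(0,K^{-n})$ is learned. If $n\ell<N$, then $n$ applications of Lemma 4 show that $(n\ell,1)$ is learned, contrary to (7). Thus $N\le n\ell$, which gives
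$$\log T\ge(N/\ell-1)\log K-\log(4\ell).$$
For large $h$ we have $(\log K)/\ell\ge(1-\varepsilon)\beta(\log h)/h$ and $\log(4\ell K)\le3\log h$. This proves (c). When $h\to\infty$ and $h=o(N)$, it also gives the lower bound in (b). ∎

**Lower bound in Theorem 1(a).** Fix $0<\varepsilon<1$, and suppose that $\log R\le\rho=(1-\varepsilon)\sqrt{\beta N\log N}$ with $N$ large. Take
$$\ell_*=N,\qquad K=\frac{\sqrt N}{\log N},\qquad n=\Big\lceil\frac{\rho+\log(4N)}{\log K}\Big\rceil=O\big(\sqrt{N/\log N}\big).$$
Since $T\le R$, the pair $(0,K^{-n})$ is learned.

At $s_0=K^{-k}$, (5) permits $M=3e^\rho K^{-k}$. For a suitable constant $c=c(a,\kappa)$, condition (8) is then satisfied by
$$\ell_k=\big\lceil\beta^{-1}(\rho-k\log K)_++c\sqrt N\big\rceil .$$
Comparing the sum with an integral,
$$\sum_{k=1}^n\ell_k\le\frac{\rho^2}{2\beta\log K}+O(n\sqrt N)=\big((1-\varepsilon)^2+o(1)\big)N<N .$$
Apply Lemma 4 for $k=n,n-1,\dots,1$. It shows that $(\sum\ell_k,1)$ is learned, contrary to (7). This completes the proof of Theorem 1. ∎

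*Remark.* Theorem 1 remains true if (1) includes real-time feedback $C_0e_n$ with $C_0$ strictly lower triangular. At $\lambda=0$, $U_P$ is then strictly lower triangular and $S_P$ has unit diagonal. So (4) and (7) still hold.

### Uncertainty in one frequency band

**Lower bound in Theorem 3(i).** Write $W=W_1/W_2$ with real polynomials, where $W_2$ has no zeros in the closed disc. The real polynomial multiples of $W_2$ are dense among the $H^2$ functions with real coefficients. On that space, multiplication by $W$ has norm $\max|W|>1$. So there is a real polynomial $g$ of norm 1 such that $Wg$ is a polynomial of some norm $a>1$.

Choose a block length $\ell_0$ exceeding both degrees, and divide the trial into $N'=\lfloor N/\ell_0\rfloor$ blocks. Let $\hat g_i$ and $\hat\delta_i$ be the coefficient vectors of $g$ and $Wg/a$, placed in block $i$. Each family is orthonormal, and $W({\downarrow})\hat g_i=a\hat\delta_i$.

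The class therefore contains $I+\sum_{i>k}b_{ik}\hat\delta_i\hat\delta_k^{\rm T}$ whenever $\|(b_{ik})\|\le a$. Indeed, take $\Delta=a^{-1}\sum b_{ik}\hat g_i\hat\delta_k^{\rm T}$. Consequently Lemmas 2 and 3, and statements (6), (7) and (9), hold with $N'$ and $\hat\delta_i$ in place of $N$ and $\delta_i$. None of these uses a diagonal perturbation.

In the proof of Lemma 4, replace $f$ by $\log(\|A\|/M)$, which is subharmonic and nonpositive on $B(s_0)$. The first part of Lemma 1 then takes a learned pair $(j,s_0)$ to $(j+\ell,5s_0/4)$, provided that $j+\ell<N'$ and
$$(\ell-1)\log a\ge\log\big(32\sqrt{\ell_*}\big)+5\log(2\ell_*M).$$
With $M=3R$, this holds for some $\ell=\ell_*=O(1+\log R)$. The passage from $s\le1/(4\ell R)$ to $s=1$ takes $O(1+\log R)$ steps. By (7), $N'=O((1+\log R)^2)$. ∎

## TOEPLITZ PLANTS

### Finite memory

**Proof of Theorem 2.** Assume $R<\infty$, and let $1-1/(3R)\le\lambda<1$. Then $\|S_P\|\le1/3$ for all the plants considered. By (2),
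$$ZP^{-1}=(I-Z)S_P(I-S_P)^{-1},$$
which has norm at most 1.

Put $x(t)=(1,t,\dots,t^{N-1})^{\rm T}$, the first column of $(I-t{\downarrow})^{-1}$. Then $\|Zx(t)\|\le1$ for $t\in[-a,a]$. Also $\|Zx(t)\|\le\sqrt N$ for complex $t$ with $|t|\le1$.

The map $t\mapsto t+1/t$ sends the exterior of $\{|t|\le1\}\cup[-a,a]$ conformally onto the exterior of $[-2\gamma,2\gamma]$. So this set has logarithmic capacity $\gamma$. By the Fekete–Szegő theorem [13, §5.5], it contains $N$ points whose Vandermonde determinant has modulus at least $\gamma^{N(N-1)/2}$. Hadamard's inequality, applied to the columns $Zx(t)$ at these points, gives
$$|\det Z|\le\mu:=N^{N/2}\gamma^{-N(N-1)/2}.$$

Write $\mathcal Q=I-\sum Q_k\lambda^k$ and $\mathcal L=\sum L_k\lambda^k$. Then $\det Z=\det\mathcal Q/\det(\mathcal Q+\mathcal L)$. In lowest terms this is $f_1/f_2$, with degrees at most $pN$ and $f_1(0)=f_2(0)=1$.

The polynomial $f_2$ has no zeros in the open disc, so $|f_2|\le2^{pN}$ on $[0,1]$. Thus $|f_1|\le2^{pN}\mu$ on $[1-1/(3R),1]$. Chebyshev's bound for the growth of a polynomial outside an interval gives
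$$1=f_1(0)\le(12R)^{pN}\,2^{pN}\mu .$$
Rearranging proves the theorem. ∎

### Complex two-tap plants

**Lower bound in Theorem 3(ii).** Assume $R<\infty$ and put $\rho=\log(2NR)$. By (2), $\|S_P\|\le2R$ throughout the half-plane.

For $1/a\le|\xi|\le1$, let
$$P=I-{\downarrow}/\xi,\qquad x=(\xi^{N-1},\dots,\xi,1)^{\rm T},\qquad X(s,\xi)=\begin{pmatrix}Z(s)x\\ Px\end{pmatrix}.$$
Since $Px=\xi^{N-1}\delta_1$, the vector $X$ is nonzero, holomorphic in $s$ and polynomial in $\xi$. We claim that
$$\log\|X\|+\log\max(1,\|U_P\|)=O(\rho). \tag{17}$$

By (3), $U_P(P-(P-I)Z)=I-Z$. Applying this to $x$ gives
$$1\le\|x\|\le\|Zx\|+\|U_P\|\,(\|Px\|+a\|Zx\|),$$
which is the lower estimate in (17).

For the upper estimate, back-substitution gives $\|\eta-\eta_Nx\|\le N\|P\eta\|$ for every vector $\eta$. Hence $U_P=xG+Y$, where $G$ is the last row of $U_P$ and $\|Y\|\le N(1+2R)$. By (2), $ZU_P$ and $PU_P$ have norm at most $e^{O(\rho)}$. So $\|X\|\,\|G\|\le e^{O(\rho)}$. Together with $\|X\|\le e^{O(\rho)}$, this proves (17).

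For $0\le t\le\beta$, let $\Phi(s,t)$ and $\Psi(s,t)$ be the means of the two terms in (17) over $|\xi|=e^{-t}$. Both terms are subharmonic in $\xi$, since $U_P$ is holomorphic in $\xi$ by (3). Thus both means are convex in $t$. Their sum is $O(\rho)$, so each lies within $O(\rho)$ of its chord. Moreover $\Phi(s,0)=O(\rho)$, because $\|X\|\ge1$ when $|\xi|=1$. Therefore
$$\Phi(s,t)=-\nu(s)\,t+O(\rho),\qquad\nu(s)=-\Phi(s,\beta)/\beta. \tag{18}$$

At $s=1$ we have $Z=I$, so $\nu(1)\le0$. For $0<s\le1/(4R)$ we have $\|S_P\|\le1/2$. Then $\|U_P\|\ge\|P^{-1}\|/2\ge a^{N-1}/2$ on $|\xi|=1/a$, and (17) gives $\nu(s)\ge N-O(\rho)$.

Now fix $s_0>0$ and put $\nu_0=\inf_{0<s\le s_0}\nu(s)$. Slit the half-plane along $(0,s_0]$, and let $\chi$ be the harmonic measure of the slit. The slit domain is simply connected, so $\chi=\operatorname{Re}g$ for a holomorphic $g$. Hence
$$\Phi(s,\beta\chi(s))=\frac1{2\pi}\int_0^{2\pi}\log\big\|X\big(s,e^{i\theta-\beta g(s)}\big)\big\|\,d\theta$$
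is subharmonic. It is bounded above by $O(\rho)$, and its boundary values on the slit are at most $-\beta\nu_0$. By the two-constants theorem it is at most $-\beta\nu_0\chi+O(\rho)$.

By scale invariance, $\chi$ is bounded below on $(s_0,2s_0]$ by a positive absolute constant. So (18) gives $\nu\ge\nu_0-O(\rho)$ on that interval. Starting from $1/(4R)$, we reach $s=1$ in $O(\rho)$ doublings. Thus $N=O(\rho^2)$, and $\log R\ge c_1\sqrt N$ for large $N$. ∎

## CONCLUSION

For the class $\mathcal P_N$, no linear trial-invariant law combines polynomial learning time with polynomial overshoot. The optimal summed error is $\exp[(1+o(1))\sqrt{\beta N\log N}]$. Noncausal learning and real-time feedback do not change the leading constant. Memory is essential: every fixed order gives a summed error exponential in $N$, whereas order proportional to $\sqrt{N/\log N}$ reaches the optimum.

The results concern the tracking error only; exact tracking of a nonminimum-phase plant can still require an exponentially large input. The restriction on the laws also matters, since without noise a nonlinear scheme could identify the plant and invert it. For *real time-invariant* plants, the lower bound proved here depends on the memory. Whether a bound of order $\sqrt N$ for $\log R$ holds there for unlimited memory remains open.
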